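# The Bivariate Spherical Model on Bounded Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moreva and Schlather showed that the bivariate spherical model is a covariance function in $\mathbb R^3$ only if its three ranges coincide or its components are uncorrelated. We determine how much of this obstruction remains on a bounded domain. For arbitrary marginal ranges $a,b$ and cross range $c$, the model is valid on every set of diameter $D\ge1$ as long as the modulus of the colocated correlation stays below a range-dependent multiple of $D^{-2}$. For almost all $(a,b,c)$, the largest admissible correlation on a convex body of diameter $D\to\infty$ is
$$(1+o(1))\,\frac{\pi^2c\sqrt{ab}}{4D^2},$$
whatever the shape of the body. Analogous results hold for the triangular, circular and cubic models in dimensions one, two and three, respectively. For the spherical model on balls, with ranges not all equal, the order always lies between $D^{-2}$ and $D^{-1}$. If $a/b$ is rational, an explicit arithmetic condition selects one of these two orders. For some irrational ratios the exponent oscillates between $-2$ and $-1$.

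*Keywords:* colocated correlation; compact support; Euclid's hat; multivariate geostatistics; Wirtinger inequality; zeros of Bessel functions.

## 1 Introduction

The spherical model is a standard description of spatial dependence in mining and soil science (Chilès and Delfiner, 1999). Two variables measured in one deposit, such as the grades of two metals, often show different ranges and a substantial correlation. It is then natural to give each entry of the covariance matrix a range of its own. The price of such flexibility is usually an upper bound on the colocated correlation, see Genton and Kleiber (2015) and Bevilacqua et al. (2015).

Let $n\ge1$ and $\kappa\ge0$. We denote by $\psi(\|x\|)$ the self-convolution in $\mathbb R^n$ of $(1-4\|x\|^2)^\kappa\,\mathbf 1(\|x\|<1/2)$, normalized by $\psi(0)=1$. For $\kappa=0$ this is Euclid's hat, whose scale mixtures underlie the criteria of Pólya type. In dimensions $n=1,2,3$ it is the triangular, the circular and the spherical model, the last being
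$$\psi(r)=1-\tfrac32r+\tfrac12r^3\quad(r\le1),\qquad \psi(r)=0\quad(r>1).$$
The choice $n=3$, $\kappa=1$ gives the cubic model. We study the matrix-valued function
$$\mathbf C(r)=\begin{bmatrix}\psi(r/a)&\rho\,\psi(r/c)\\ \rho\,\psi(r/c)&\psi(r/b)\end{bmatrix},\qquad a,b,c>0.\tag{1}$$
The variances do not affect validity and are set to one. We call (1) *valid on* $K\subset\mathbb R^n$ if
$$\sum_{i,l}\mathbf v_i^T\,\mathbf C(\|x_i-x_l\|)\,\mathbf v_l\ge0$$
for all finite collections $x_i\in K$, $\mathbf v_i\in\mathbb R^2$. This means that a bivariate Gaussian field with covariance (1) exists on $K$. The admissible values of $\rho$ form an interval $[-\rho^*(K),\rho^*(K)]$.

Moreva and Schlather (2016, Appendix A) prove for the spherical model that $\rho^*(\mathbb R^3)=0$ unless $a=b=c$. Their argument is that the cross-spectral density would have to vanish at every root of the marginal spectral densities. Compactly supported multivariate models of other forms are constructed by Du and Ma (2013) and Daley et al. (2015).

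A root of a spectral density can be resolved exactly only on an unbounded domain, whereas a deposit is bounded. In the univariate case it is well known that a function can be valid on a ball without being valid in the whole space. See Gneiting (1999), who builds on the extension theorem of Rudin (1970), and also Gneiting et al. (2001) and Mitra et al. (2003). Conversely, Lu (2025) shows that a continuous radial function that is positive definite on a domain containing arbitrarily large balls is positive definite everywhere. We are not aware of earlier bounds for $\rho^*(K)$ in terms of the size of $K$.

We show exactly how far the impossibility result can be localized for almost all ranges. It fails on every bounded set, no matter how densely the set is sampled. On the other hand, a prescribed $\rho\ne0$ is already excluded on any convex body of diameter slightly larger than a critical value, however thin the body is. For the spherical model this value is asymptotic to $\frac\pi2\,(c\sqrt{ab}/|\rho|)^{1/2}$ as $\rho\to0$.

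Two ingredients have a history in other problems. The constant $\pi^2$ comes from Wirtinger's inequality, as in the extremal problem of Bohman (1960) for compactly supported positive definite functions, see also Ehm et al. (2004). Quotients of Bessel zeros, and Diophantine conditions on them, govern the two-radii problem (Berenstein and Yger, 1983; Berenstein and Gay, 1986).

Section 2 states the results and Section 3 evaluates them for some ranges. The proofs are given in the appendices.

## 2 Maximal colocated correlation on bounded domains

Put
$$\nu=\frac n2+\kappa,\qquad \alpha=2\kappa+1,\qquad u(x)=\sqrt{\pi x/2}\;J_\nu(x),\quad x>0,$$
where $J_\nu$ is the Bessel function of the first kind. Let $\mathcal Z=\{j_1<j_2<\dots\}$ be the set of positive zeros of $u$. By Stein and Weiss (1971, Theorem IV.4.15), the spectral density of $\psi(\cdot/s)$ in $\mathbb R^n$ is
$$f_s(\omega)=k_0\,s^{-\alpha}\,\|\omega\|^{-n-\alpha}\,u(s\|\omega\|/2)^2,\tag{2}$$
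where $k_0>0$ does not depend on $s$.

The behaviour of $\rho^*$ is decided at frequencies where both marginal densities vanish, either exactly or in the limit. With the convention $\sup\emptyset=0$, we define
$$M_0=\sup\Big\{\frac{u(ct)^2}{|u'(at)u'(bt)|}:\ t>0,\ u(at)=u(bt)=0\Big\},$$
$$M_\infty=\sup\Big\{\lim_{l\to\infty}u(ct_l)^2:\ t_l\to\infty,\ u(at_l)\to0,\ u(bt_l)\to0\Big\},$$
where only sequences for which the limit exists are admitted. Both numbers are finite. We further set
$$M=\max\{M_0,M_\infty\},\qquad \Gamma=\Big(\frac{c^2}{ab}\Big)^{\alpha/2},\qquad \Theta=\frac{\pi^2ab}{4}\,\Gamma .$$
For Euclid's hat, $\Theta=\pi^2c\sqrt{ab}/4$. We write $\rho_D$ for the value of $\rho^*$ on a ball of diameter $D$.

**Theorem 1.** *Let $n\ge1$, $\kappa\ge0$ and $a,b,c>0$, and read $\Theta/0$ as $\infty$.*

*a) There is a constant $\gamma>0$, depending only on these parameters, such that $\rho^*(K)\ge\gamma D^{-2}$ whenever $D\ge1$ and $\operatorname{diam}K\le D$.*

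*b) We have*
$$\liminf_{D\to\infty}\ D^2\inf_{\operatorname{diam}K\le D}\rho^*(K)\ \ge\ \Theta/M .$$

*c) Balls attain this bound, that is, $\lim_{D\to\infty}D^2\rho_D=\Theta/M$.*

### 2.1 Convex domains

A convex body is a compact convex set with nonempty interior. The next theorem shows that, for almost all ranges, only its diameter matters asymptotically.

**Theorem 2.** *a) If $M_\infty>0$ and the interior of $K$ contains a segment of length $D>\pi c/2$, then*
$$\rho^*(K)\le\frac{\Theta}{M_\infty\,(D^2-\pi^2c^2/4)}.\tag{3}$$

*b) If $M=M_\infty>0$, then $D^2\rho^*(K)\to\Theta/M$ as $D\to\infty$, uniformly over all convex bodies $K$ of diameter $D$.*

*c) If $a,b,c$ are linearly independent over $\mathbb Q$, then $M_\infty=1$. If in addition $a/b$ is not a quotient of two elements of $\mathcal Z$, then $M=1$. Both conditions hold for almost all $(a,b,c)$.*

**Corollary 1.** *Let $n\ge2$, let $a,b,c$ be linearly independent over $\mathbb Q$, and let $K\subset\mathbb R^n$ be nonempty and convex. Then $\rho^*(K)>0$ if and only if $K$ is bounded or lies in a hyperplane.*

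For such ranges the spherical model thus admits a nonzero correlation on a whole plane. It admits none on a slab of positive thickness, or on a tube around a half-line.

### 2.2 Arithmetic of the ranges in the spherical model

If $M=0$, Theorem 1 only says that $\rho_D$ decays more slowly than $D^{-2}$. For the spherical model we can say much more. Let
$$\Lambda=\{pa+qb:\ p,q\in\mathbb Z,\ p+q\text{ odd}\}.$$
The notation $\rho_D\asymp D^{-m}$ means that $D^m\rho_D$ stays between two positive constants for $D\ge1$.

**Theorem 3.** *Let $n=3$ and $\kappa=0$, and suppose that $a,b,c$ are not all equal. Then there are $\gamma,C>0$ with*
$$\gamma D^{-2}\le\rho_D\le CD^{-1},\qquad D\ge1.\tag{4}$$
*More precisely, the following holds.*

*(i) If $a=b$, or if $\Lambda$ contains neither $0$ nor $c$, then $\rho_D\asymp D^{-2}$.*

*(ii) If $c\in\{a,b\}$, or if $a/b\in\mathbb Q\setminus\{1\}$ and $\Lambda$ contains $0$ or $c$, then $\rho_D\asymp D^{-1}$.*

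*(iii) Fix integers $p,q$ with $p+q$ odd and $p^2+q^2>1$. Let $a=1$ and $c=p+qb$, where $b$ varies in $I=\{b>0:p+qb>0\}$. For almost all $b\in I$ we have $\rho_D\asymp D^{-1}$. However, for all $b$ in a dense $G_\delta$ subset of $I$,*
$$\liminf_{D\to\infty}\frac{\log\rho_D}{\log D}=-2,\qquad\limsup_{D\to\infty}\frac{\log\rho_D}{\log D}=-1 .$$

Up to a common scale factor, every triple not covered by (i) or (ii) belongs to one of the families in (iii). Part (iii) shows that no single power law holds on these families.

**Remark 1.** The upper bounds concern the whole domain, and hence sufficiently dense designs in it. A given sparse design may admit a larger correlation. All bounds remain true if nugget effects are added to the diagonal of (1), as explained in Appendix B.

## 3 Examples

We consider the spherical model, for which
$$u(x)=\frac{\sin x}{x}-\cos x,\qquad u'(x)=\sin x-\frac{u(x)}x .$$
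At a zero $j$ we have $\tan j=j$, so $u'(j)^2=j^2/(1+j^2)>0.9$. At a critical point we have $u(x)^2=x^4/(x^4-x^2+1)\le4/3$. Hence $M<3/2$ for all ranges. By Theorem 1, for every triple $(a,b,c)$ and all sufficiently large $D$, the condition
$$|\rho|\le\frac{\pi^2c\sqrt{ab}}{6D^2}$$
guarantees validity on all sets of diameter at most $D$.

For rationally independent ranges, inequality (3) becomes
$$\rho^*(K)\le\frac{\pi^2c\sqrt{ab}}{4D^2-\pi^2c^2}.$$
A segment in the interior of $K$ that is ten times as long as the largest range forces $|\rho|<0.026$. One that is three times as long forces $|\rho|<0.38$. This is so even if the ranges are arbitrarily close to each other, although $\rho^*=1$ when they are equal. On such a domain $\rho^*$ is therefore a discontinuous function of the ranges.

Table 1 lists some integer ranges. Its first two lines use the identities
$$\frac{u(2j)^2}{u'(j)^2}=\frac{j^2}{1+j^2},\qquad \frac{u(3j)^2}{u'(j)^2}=\frac{64j^2}{9(1+j^2)^2},\qquad j\in\mathcal Z,$$
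and $j_1\approx4.4934$. In the other lines $M_0=0$ by Lemma 3 below.

*Table 1: Maximal colocated correlation of the spherical model on a ball of diameter $D\to\infty$.*

| $(a,b,c)$ | $M_0$ | $M_\infty$ | $\rho_D$ |
|---|---|---|---|
| $(1,1,2)$ | $1$ | $1$ | $\sim\frac12\pi^2D^{-2}$ |
| $(1,1,3)$ | $\approx0.320$ | $0$ | $\sim\frac{27\pi^2(1+j_1^2)^2}{256j_1^2}D^{-2}\approx23.15\,D^{-2}$ |
| $(1,3,2)$ | $0$ | $1$ | $\sim\frac{\sqrt3}2\pi^2D^{-2}$ |
| $(1,3,5)$ | $0$ | $0$ | $\asymp D^{-1}$ |
| $(1,2,c)$, any $c$ | $0$ | $0$ | $\asymp D^{-1}$ |

## A Lower bounds

The letters $\gamma$ and $C$ denote positive constants that may change from line to line. They never depend on $D$ or on the frequency.

We use the following classical facts (Watson, 1944, Chapters 7 and 15). The function $u$ solves $u''=-(1-(\nu^2-\frac14)x^{-2})u$, its positive zeros are simple, and $u(x)\sim Cx^{\nu+1/2}$ as $x\to0$. With $\theta=(2\nu+1)\pi/4$,
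$$u(x)=\cos(x-\theta)+O(1/x),\qquad u'(x)=-\sin(x-\theta)+O(1/x),\qquad x\to\infty.\tag{5}$$
Consequently $j_{k+1}-j_k\to\pi$, $|u'(j_k)|\to1$ and $\inf_k|u'(j_k)|>0$. Moreover, for every $x_0>0$, the derivative $u''$ is bounded on $[x_0,\infty)$ and
$$|u(x)|\ge\gamma\min\{1,\operatorname{dist}(x,\mathcal Z)\},\qquad x\ge x_0.\tag{6}$$

For complex measures $\mu,\mu'$ put $\hat\mu(\omega)=\int e^{i\omega\cdot x}\mu(dx)$ and
$$Q_s(\mu,\mu')=\iint\psi(\|x-y\|/s)\,\mu(dx)\overline{\mu'}(dy)=\int f_s\,\hat\mu\,\overline{\hat\mu'}\,d\omega,\qquad Q_s(\mu)=Q_s(\mu,\mu).$$
Model (1) is valid on $K$ if and only if
$$|\rho|\,|Q_c(\mu,\mu')|\le\sqrt{Q_a(\mu)\,Q_b(\mu')}\tag{7}$$
for all finitely supported complex $\mu,\mu'$ on $K$. Substituting $\omega=2tv$ in (2) gives
$$Q_s(\mu,\mu')=k_1s^{-\alpha}\int_{S^{n-1}}\int_{\mathbb R}u(s|t|)^2\,\hat\mu(2tv)\,\overline{\hat\mu'(2tv)}\;\frac{dt}{|t|^{1+\alpha}}\,dv,\tag{8}$$
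where $k_1>0$ does not depend on $s$.

The main step is the following lemma. It says that measures of bounded support behave as if all roots of the spectral density had been lifted simultaneously to a positive level.

**Lemma 1.** *For each $\varepsilon\in(0,1)$ there are $\eta,R>0$, depending only on $\varepsilon,n,\kappa$, with the following property. For $L>0$ let*
$$W_L(x)=\varepsilon\,u(x)^2+\frac{(1-\varepsilon)^3\pi^2}{4(L+R+1)^2}\sum_{j\in\mathcal Z}u'(j)^2\,\mathbf 1(|x-j|<\eta).$$
*Then every finite sum $F(x)=\sum_lz_le^{i\lambda_lx}$ with $\lambda_l\in[-L,L]$ satisfies*
$$\int_{\mathbb R}W_L(|x|)\,|F(x)|^2\frac{dx}{|x|^{1+\alpha}}\le\int_{\mathbb R}u(|x|)^2\,|F(x)|^2\frac{dx}{|x|^{1+\alpha}}.\tag{9}$$

*Proof.* The function $E(x)=\sqrt{\pi/2}\,x^{-\nu}J_\nu(x)$ is even and entire of exponential type one. Since $2\nu-\alpha=n-1$,
$$w(x):=u(|x|)^2|x|^{-1-\alpha}=|x|^{n-1}E(x)^2 .$$
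Put $m=\lfloor n/2\rfloor$, $\beta=2m-n+1\in\{0,1\}$ and $H(x)=x^mE(x)F(x)$. Then $H$ is entire of exponential type at most $L+1$ and vanishes on $\pm\mathcal Z$. On the real line $|H|^2=|x|^\beta w|F|^2$, which is bounded.

Let $\phi(x)=(\sin(x/2)/(x/2))^2$. This function has exponential type one, and $\phi(x)^2\le\min\{1,16x^{-4}\}$ on $\mathbb R$. For $j\in\pm\mathcal Z$ define
$$G_j(x)=\frac{H(x)\,\phi(R(x-j))}{x-j}.$$
The function $G_j$ is entire of type at most $\tau=L+R+1$, and both $G_j$ and $(x-j)G_j$ are square integrable. By the Paley–Wiener theorem, $G_j(j+\cdot)$ is the Fourier transform of some $g\in H^1(\mathbb R)$ supported in $[-\tau,\tau]$. In particular $g(\pm\tau)=0$. Wirtinger's inequality $\int|g|^2\le(2\tau/\pi)^2\int|g'|^2$ and Plancherel's theorem yield
$$\int|G_j|^2\le\Big(\frac{2\tau}\pi\Big)^2\int|H(x)|^2\phi(R(x-j))^2\,dx .$$
We divide by $|j|^\beta$ and sum over $j\in\pm\mathcal Z$:
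$$\sum_j|j|^{-\beta}\int|G_j|^2\le\Big(\frac{2\tau}\pi\Big)^2\int w|F|^2S_R,\qquad S_R(x)=\sum_j|x/j|^\beta\phi(R(x-j))^2.\tag{10}$$

Choose $h>0$ such that the points of $\pm\mathcal Z\cup\{0\}$ are at least $h$ apart. Then $|x/j|^\beta\le1+|x-j|/h$. A point $j$ nearest to $x$ contributes at most $1+2/(Rh)$ to $S_R(x)$. All other points are at distance at least $h/2$ from $x$, and together they contribute $O(R^{-4})$, uniformly in $x$. We fix $R$ so large that $S_R\le(1-\varepsilon)^{-1}$.

On the left of (10) the integrand is
$$|j|^{-\beta}|G_j(x)|^2=|x/j|^\beta\,\phi(R(x-j))^2\,\frac{u(|x|)^2}{(x-j)^2}\cdot\frac{|F(x)|^2}{|x|^{1+\alpha}} .$$
Recall that $u''$ is bounded on $[h/2,\infty)$ and that $\inf_k|u'(j_k)|>0$. Hence there is an $\eta\in(0,h/2)$, independent of $j$, such that the factor in front of $|F|^2|x|^{-1-\alpha}$ is at least $(1-\varepsilon)u'(|j|)^2$ for $|x-j|<\eta$. Therefore
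$$\frac{(1-\varepsilon)^2\pi^2}{4\tau^2}\sum_ju'(|j|)^2\int_{|x-j|<\eta}\frac{|F(x)|^2}{|x|^{1+\alpha}}\,dx\le\int w|F|^2 .$$
Multiplying by $1-\varepsilon$ and adding $\varepsilon\int w|F|^2$ gives (9). ∎

*Proof of Theorem 1, parts a) and b).* Fix $\varepsilon\in(0,1)$, let $\operatorname{diam}K\le D$, and let $\mu,\mu'$ be finitely supported on $K$. For each unit vector $v$, the numbers $2v\cdot x$, $x\in K$, lie in an interval of length $2D$. Up to a factor of modulus one, $\hat\mu(2tv)$ is thus an exponential sum in $t$ with frequencies in $[-D,D]$.

By Lemma 1 with $x=at$, the expression (8) for $Q_a(\mu)$ does not increase if $u(a|t|)^2$ is replaced by $W_{D/a}(a|t|)$. The same holds for $Q_b(\mu')$ with $W_{D/b}(b|t|)$. The Cauchy–Schwarz inequality now shows that (7) holds as soon as
$$|\rho|\,c^{-\alpha}u(ct)^2\le(ab)^{-\alpha/2}\sqrt{W_{D/a}(at)W_{D/b}(bt)}\qquad\text{for all }t>0.$$
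In other words,
$$\rho^*(K)\ge\Gamma\inf_{t>0}V_D(t),\qquad V_D(t)=\frac{\sqrt{W_{D/a}(at)W_{D/b}(bt)}}{u(ct)^2}\in(0,\infty].\tag{11}$$

Fix $t_0>0$ with $at_0,bt_0<j_1$, and put
$$\Delta(t)=|u(at)|+|u(bt)| .$$
For $t\le t_0$, the bound $W_L\ge\varepsilon u^2$ and the behaviour of $u$ at the origin give $V_D(t)\ge\gamma$. By (6), we have $W_L(x)\ge\gamma(|u(x)|+(1+L)^{-1})^2$ for $x\ge t_0\min\{a,b\}$. For $D\ge1$ it follows that
$$V_D(t)\ge\gamma\quad(t\le t_0),\qquad V_D(t)\ge\gamma\,\frac{\Delta(t)+1/D}{D\,u(ct)^2}\quad(t\ge t_0).\tag{12}$$
Here $t_0$ and $\gamma$ can be chosen locally uniformly in $(a,b,c)$. Since $u$ is bounded, part a) follows.

For part b), let $T_\delta$ be the set of all $t\ge t_0$ such that $|at-j|<\delta$ and $|bt-j'|<\delta$ for some $j,j'\in\mathcal Z$. We claim that, for sufficiently small $\delta<\eta$,
$$u(ct)^2\le(M+\varepsilon)\,|u'(j)u'(j')|,\qquad t\in T_\delta .$$
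Otherwise there are violating points $t_l\in T_{1/l}$. A subsequence converges either to a common zero of $u(a\,\cdot)$ and $u(b\,\cdot)$ or to infinity. The first case contradicts the definition of $M_0$. The second contradicts the definition of $M_\infty$, because $|u'(j_k)|\to1$.

On $T_\delta$ we therefore have
$$V_D(t)\ge\frac{(1-\varepsilon)^3\pi^2}{4(M+\varepsilon)(D/a+R+1)(D/b+R+1)} .$$
For the remaining $t\ge t_0$, inequality (6) gives $\Delta(t)\ge\gamma$. So (12) shows that $V_D\ge\gamma/D$ everywhere outside $T_\delta$. By (11), the lower limit in part b) is at least $(1-\varepsilon)^3\Theta/(M+\varepsilon)$. Now let $\varepsilon\to0$. ∎

## B Upper bounds

By approximation with Riemann sums, (7) extends to measures with a continuous density of compact support in the interior of $K$. The sum of the squared weights in such a Riemann sum tends to zero, so nugget effects disappear in the limit. All upper bounds below use only these measures, which justifies the last assertion of Remark 1.

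*Proof of Theorem 2.* a) Take $t_l\to\infty$ with $u(at_l)\to0$, $u(bt_l)\to0$ and $u(ct_l)^2\to m>0$. After passing to a subsequence, $st_l-\theta$ converges modulo $\pi$ to some $\vartheta_s$ for each $s\in\{a,b,c\}$. By (5),
$$\cos\vartheta_a=\cos\vartheta_b=0,\qquad\cos^2\vartheta_c=m .$$

We may assume that the segment is parallel to the first unit vector $e_1$. The interior of $K$ contains a thin cylinder around it. Take a real smooth function $g(x)=g_1(x_1)g_2(x_2,\dots,x_n)$ supported in this cylinder. Since $g_1$ can approximate a half-wave of the sine function on the segment, the quotient
$$\lambda=\frac{\int(\partial_1g)^2}{\int g^2}=\frac{\int\xi_1^2|\hat g(\xi)|^2d\xi}{\int|\hat g(\xi)|^2d\xi}$$
can be made arbitrarily close to $\pi^2/D^2$. We normalize $g$ by $k_0\int|\hat g|^2=1$.

Let $\mu_l(dx)=e^{-2it_lx_1}g(x)\,dx$. For $\omega=2t_le_1+\xi$ we have $\hat\mu_l(\omega)=\hat g(\xi)$, and $\|\omega\|/2=t_l+\xi_1/2+o(1)$ for fixed $\xi$. Moreover, $f_s(\omega)\le C(1+\|\omega\|)^{-n-\alpha}$ and $2t_l\le(1+\|\omega\|)(1+\|\xi\|)$. Since $\hat g$ decreases rapidly, dominated convergence gives
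$$(2t_l)^{n+\alpha}Q_s(\mu_l)\to k_0s^{-\alpha}\int\cos^2(\vartheta_s+s\xi_1/2)\,|\hat g(\xi)|^2d\xi .$$
For $s=a,b$ the squared cosine equals $\sin^2(s\xi_1/2)$, so the limit is at most $s^{2-\alpha}\lambda/4$. For $s=c$ we use that $|\hat g|^2$ is even. The even part of the squared cosine is at least $m\cos^2(c\xi_1/2)$, so the limit is at least $c^{-\alpha}m(1-c^2\lambda/4)$. Inequality (7) with $\mu=\mu'=\mu_l$ yields
$$\rho^*(K)\,m\,(1-c^2\lambda/4)\le\Gamma ab\,\lambda/4 .$$
Letting $\lambda\to\pi^2/D^2$ and taking the supremum over $m$ proves (3).

b) The interior of a convex body of diameter $D$ contains segments of every length less than $D$. Hence (3) holds for the body, and Theorem 1 b) supplies the matching lower bound.

c) By Kronecker's theorem, $\{(at,bt,ct):t\ge T\}$ is dense modulo $\pi$ for every $T$. Thus (5) gives $M_\infty=1$. If $a/b$ is not a quotient of zeros, then $M_0=0$. The excluded triples lie in countably many planes. ∎

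**Lemma 2.** *Suppose that $u(at_*)=0\ne u(ct_*)$ for some $t_*>0$. Then $\rho_D=O(D^{-1})$. If also $u(bt_*)=0$, then*
$$\limsup_{D\to\infty}D^2\rho_D\le\Theta\,\frac{|u'(at_*)u'(bt_*)|}{u(ct_*)^2}.$$

*Proof.* Let $\chi\neq0$ be real, even and smooth with compact support in $(-1,1)$, and let $\Phi=\hat\chi$. The function
$$F(t)=\Phi(D(t-t_*))+\Phi(D(t+t_*))$$
is even and entire, and $|F(z)|\le Ae^{D'|\operatorname{Im}z|}$ for some $A>0$ and $D'<D$. Consequently $\zeta\mapsto F(\sqrt{\zeta\cdot\zeta}/2)$ is entire on $\mathbb C^n$. As $|\operatorname{Im}\sqrt{\zeta\cdot\zeta}|\le\|\operatorname{Im}\zeta\|$, it is bounded by $Ae^{D'\|\operatorname{Im}\zeta\|/2}$. It also decreases rapidly on $\mathbb R^n$. By the Paley–Wiener–Schwartz theorem (Hörmander, 1990, Theorem 7.3.1), $F(\|\omega\|/2)=\hat\mu(\omega)$ for a measure $\mu$ whose density is smooth and supported in the open centred ball of diameter $D$.

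By (8),
$$Q_s(\mu)=k_2s^{-\alpha}\int_0^\infty w_s(t)F(t)^2dt,\qquad w_s(t)=u(st)^2t^{-1-\alpha},$$
with $k_2>0$ independent of $s$ and $D$. The weight $w_s$ is bounded. If $u(st_*)=0$, it is also at most $C(t-t_*)^2$. The term $\Phi(D(t+t_*))$ contributes less than any power of $1/D$. The substitution $y=D(t-t_*)$ and dominated convergence give
$$D\,Q_s(\mu)\to k_2s^{-\alpha}t_*^{-1-\alpha}\,u(st_*)^2\int\Phi^2,$$
and, if $u(st_*)=0$,
$$D^3Q_s(\mu)\to k_2s^{2-\alpha}t_*^{-1-\alpha}\,u'(st_*)^2\int y^2\Phi(y)^2dy .$$
Both assertions follow from (7) with $\mu'=\mu$. For the second one, note that $\int y^2\Phi^2/\int\Phi^2=\int\chi'^2/\int\chi^2$ can be made arbitrarily close to $\pi^2/4$. ∎

*Proof of Theorem 1, part c).* Theorem 2 a) gives $\limsup D^2\rho_D\le\Theta/M_\infty$, and Lemma 2 gives $\limsup D^2\rho_D\le\Theta/M_0$. Together with part b) this proves the claim. ∎

*Proof of Corollary 1.* Bounded sets are covered by Theorem 1 a). If $K$ is unbounded and does not lie in a hyperplane, its interior contains arbitrarily long segments. Then (3) shows that $\rho^*(K)=0$.

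On a hyperplane the spectral densities are $\tilde f_s(\xi)=\int_{\mathbb R}f_s(\xi,y)\,dy$, $\xi\in\mathbb R^{n-1}$. By (2), they are at most $C(1+\|\xi\|)^{1-n-\alpha}$. The substitution $r=(\|\xi\|^2+y^2)^{1/2}$ and (5) give
$$\tilde f_s(\xi)\ge2\int_{\|\xi\|}^\infty f_s(re_1)\,dr\ge\gamma(1+\|\xi\|)^{1-n-\alpha}.$$
Hence $\rho^2\tilde f_c^2\le\tilde f_a\tilde f_b$ for all sufficiently small $|\rho|$, and the model is then valid. ∎

## C Exceptional ranges in the spherical model

Now $n=3$ and $\kappa=0$. Let $d(x)=\operatorname{dist}(x,\frac\pi2+\pi\mathbb Z)$, so that $\frac2\pi d(x)\le|\cos x|\le d(x)$. We have
$$u(x)=-\sqrt{1+x^{-2}}\,\cos\big(x+\arctan(1/x)\big).\tag{13}$$

**Lemma 3.** *a) If $a/b\in\mathbb Q\setminus\{1\}$, then $\Delta$ has no positive zero and $\Delta(t)\ge\gamma/t$ for $t\ge t_0$. If moreover $0\in\Lambda$, then $\Delta(t)\ge\gamma$ for $t\ge t_0$.*

*b) If $c=pa+qb$ with integers $p,q$ and $p+q$ odd, then $u(ct)^2\le C(\Delta(t)+t^{-2})$ for $t\ge t_0$. For fixed $p,q$ the constant is locally uniform in $(a,b)$.*

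*Proof.* a) After rescaling, $a$ and $b$ are distinct coprime integers. Then $0\in\Lambda$ if and only if $b-a$ is odd.

The equation $u(x)=0$ is equivalent to $e^{2ix}=(1+ix)/(1-ix)$. A positive zero $t$ of $\Delta$ would therefore satisfy
$$\Big(\frac{1+iat}{1-iat}\Big)^b=\Big(\frac{1+ibt}{1-ibt}\Big)^a .$$
The two sides are different rational functions, because their poles differ. So $t$ is algebraic, and then so is $e^{2iat}$. This contradicts the Hermite–Lindemann theorem, by which $e^z$ is transcendental for algebraic $z\ne0$.

It remains to consider large $t$. Put $y_s=st+\arctan(1/(st))$. By (13),
$$\operatorname{dist}\big(by_a-ay_b,\ (b-a)\tfrac\pi2+\pi\mathbb Z\big)\le b\,d(y_a)+a\,d(y_b)\le C\Delta(t).$$
On the other hand, $by_a-ay_b=(b/a-a/b)/t+O(t^{-3})$. The left-hand side thus tends to $\pi/2$ if $b-a$ is odd. It is asymptotic to $|b/a-a/b|/t$ if $b-a$ is even.

b) Since $p+q$ is odd, $d(ct)\le|p|\,d(at)+|q|\,d(bt)$. Together with $|u(x)+\cos x|\le1/x$ this gives $|u(ct)|\le C(\Delta(t)+1/t)$. We square this inequality and use that $\Delta$ is bounded. ∎

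*Proof of Theorem 3.* The lower bound in (4) is Theorem 1 a). For the upper bound we may assume by symmetry that $a\ne c$. We need a $t_*$ with $u(at_*)=0\ne u(ct_*)$. Its existence is the observation of Moreva and Schlather (2016), and it can also be seen as follows. If $(c/a)\mathcal Z\subset\mathcal Z$, then $j_{k+1}-j_k\to\pi$ forces $c/a$ to be an integer. This contradicts Lemma 3 a) for the pair $a,c$. Now Lemma 2 completes the proof of (4).

(i) By Theorem 1 c) it suffices to show that $M>0$. If $a=b$, the point $t_*$ above gives $M_0>0$.

Now let $0,c\notin\Lambda$, and let $\mathcal R$ be the group of all $k\in\mathbb Z^3$ with $k_1a+k_2b+k_3c=0$. By Kronecker's theorem, $y\in\mathbb R^3$ is a limit point modulo $\pi$ of $(at,bt,ct)$, $t\to\infty$, if and only if $k\cdot y\in\pi\mathbb Z$ for all $k\in\mathcal R$. We look for such a point $y=(\frac\pi2,\frac\pi2,\vartheta)$ with $\cos\vartheta\ne0$. It will give $M_\infty\ge\cos^2\vartheta>0$.

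Since $0\notin\Lambda$, every relation with $k_3=0$ has $k_1+k_2$ even and imposes no condition. The third coordinates of the relations form a group $m\mathbb Z$ with $m\ge0$. If $m=0$, we take $\vartheta=0$. Otherwise we pick $(k_1,k_2,m)\in\mathcal R$, and the only condition is
$$m\vartheta\equiv-(k_1+k_2)\pi/2\pmod\pi .$$
For $m\ge2$ it has at least two solutions modulo $\pi$, one of which differs from $\pi/2$. For $m=1$, the assumption $c\notin\Lambda$ shows that $k_1+k_2$ is even, and $\vartheta=0$ is a solution.

(ii) By (4), (11) and (12), it suffices to show that
$$u(ct)^2\le C\Delta(t),\qquad t\ge t_0.\tag{14}$$
This is obvious if $c\in\{a,b\}$. In the other cases it follows from Lemma 3.

(iii) Let $b$ range over a compact subinterval of $I$. For each $k$, the set of $b$ with $|bj_k-j_l|<k^{-2}$ for some $l$ consists of $O(k)$ intervals of length $O(k^{-3})$. We apply the Borel–Cantelli lemma and discard the countably many quotients $j_l/j_k$. For almost every $b$ there is then a $\gamma>0$ with $|bj_k-j_l|\ge\gamma k^{-2}$ for all $k,l$.

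If $t\ge t_0$ and $\Delta(t)$ is small, then by (6) the points $t$ and $bt$ lie within $C\Delta(t)$ of zeros $j_k$ and $j_l$, where $k\le Ct$. Thus $|bj_k-j_l|\le C\Delta(t)$, and so
$$\Delta(t)\ge\gamma t^{-2},\qquad t\ge t_0.\tag{15}$$
Lemma 3 b) now gives (14), and the first assertion follows.

For the second assertion we write $\rho_D(b)$ and define, for $N\in\mathbb N$,
$$U_N=\{b\in I:\ \rho_D(b)<D^{-2+1/N}\text{ for some }D>N\},$$
$$U_N'=\operatorname{int}\{b\in I:\ \rho_D(b)>D^{-1-1/N}\text{ for some }D>N\}.$$
By (4) and Baire's theorem, it suffices to show that all these sets are open and dense in $I$.

The set $U_N$ is open, because invalidity is witnessed by finitely many sites and persists under small changes of $b$. To prove density, let $b_*\in I$ satisfy $(p+qb_*)(p+q/b_*)\ne1$. Since $p^2+q^2>1$, this excludes at most two points. Choose $k,l\to\infty$ with $j_l/j_k\to b_*$, and put $x=pj_k+qj_l$. By (13), modulo $\pi$,
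$$x+\arctan\frac1x\equiv\frac\pi2+\arctan\frac1x-p\arctan\frac1{j_k}-q\arctan\frac1{j_l}=\frac\pi2+\frac1{j_k}\Big(\frac1{p+qb_*}-p-\frac q{b_*}+o(1)\Big).$$
Hence $u(x)\ne0$ for large $k$. For $b=j_l/j_k$, the point $t=j_k$ then shows that $M_0>0$. Thus $\rho_D(b)=O(D^{-2})$ and $b\in U_N$.

The set $U'_N$ is open by definition. To prove density, let $b_*$ be one of the almost all points that satisfy (15), with constant $\gamma_*$. Fix a compact neighbourhood of $b_*$ on which $t_0$ and the constants in (12) and in Lemma 3 b) are uniform. Given $D\ge1$, continuity provides a smaller neighbourhood on which $\Delta(t)\ge\gamma_*t^{-2}/2$ for $t_0\le t\le\sqrt D$. On it,
$$t^{-2}\le\frac{2}{\gamma_*}\Delta(t)+\frac1D\qquad\text{for all }t\ge t_0 .$$
Lemma 3 b), (11) and (12) give $\rho_D(b)\ge\gamma/D$ on this smaller neighbourhood, where $\gamma$ does not depend on $D$. Taking $D$ large shows that $b_*\in U_N'$. ∎

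## References

Berenstein, C. A. and Gay, R. (1986). A local version of the two-circles theorem. *Israel J. Math.* 55, 267–288.

Berenstein, C. A. and Yger, A. (1983). Le problème de la déconvolution. *J. Funct. Anal.* 54, 113–160.

Bevilacqua, M., Hering, A. S. and Porcu, E. (2015). On the flexibility of multivariate covariance models: comment on the paper by Genton and Kleiber. *Statist. Sci.* 30, 167–169.

Bohman, H. (1960). Approximate Fourier analysis of distribution functions. *Ark. Mat.* 4, 99–157.

Chilès, J.-P. and Delfiner, P. (1999). *Geostatistics: Modeling Spatial Uncertainty.* Wiley.

Daley, D. J., Porcu, E. and Bevilacqua, M. (2015). Classes of compactly supported covariance functions for multivariate random fields. *Stoch. Environ. Res. Risk Assess.* 29, 1249–1263.

Du, J. and Ma, C. (2013). Vector random fields with compactly supported covariance matrix functions. *J. Statist. Plann. Inference* 143, 457–467.

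Ehm, W., Gneiting, T. and Richards, D. (2004). Convolution roots of radial positive definite functions with compact support. *Trans. Amer. Math. Soc.* 356, 4655–4685.

Genton, M. G. and Kleiber, W. (2015). Cross-covariance functions for multivariate geostatistics. *Statist. Sci.* 30, 147–163.

Gneiting, T. (1999). Isotropic correlation functions on $d$-dimensional balls. *Adv. Appl. Probab.* 31, 625–631.

Gneiting, T., Sasvári, Z. and Schlather, M. (2001). Analogies and correspondences between variograms and covariance functions. *Adv. Appl. Probab.* 33, 617–630.

Hörmander, L. (1990). *The Analysis of Linear Partial Differential Operators I*, 2nd ed. Springer.

Lu, T. (2025). Positive definite radial functions on a domain. *Statist. Probab. Lett.* 226, 110520.

Mitra, S., Gneiting, T. and Sasvári, Z. (2003). Polynomial covariance functions on intervals. *Bernoulli* 9, 229–241.

Moreva, O. and Schlather, M. (2016). Bivariate covariance functions of Pólya type. arXiv:1609.06561, version of March 2019.

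Rudin, W. (1970). An extension theorem for positive-definite functions. *Duke Math. J.* 37, 49–53.

Stein, E. M. and Weiss, G. (1971). *Introduction to Fourier Analysis on Euclidean Spaces.* Princeton University Press.

Watson, G. N. (1944). *A Treatise on the Theory of Bessel Functions*, 2nd ed. Cambridge University Press.
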